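# Distributed Mean Estimation at the Rate-Distortion Limit with a Linear Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rotation-based algorithms for distributed mean estimation, such as DRIVE and EDEN, decode linearly: the server multiplies a vector of scalar quantization levels by a matrix. For a large budget of $b$ bits per coordinate, their error is about $2.72$ times the rate-distortion limit. We show that this gap can be closed without changing the decoder, and we determine how much linearity costs. For every sign-symmetric level set $Q$, the best normalized error for $n$ clients in high dimension, over all matrices and all encoders, is

$$\frac{4^{-b}}{n}\left(1+\Big(\frac{h^2}{k!}+o(1)\Big)\Big(\frac{\log_2|Q|}{b}\Big)^{k-1}\right)\qquad(b\to\infty),$$

where $h$ is the first nonzero Hermite moment of $Q$ and $k$ is its order. Our algorithm is exactly unbiased, and messages can be added before decoding. In particular, a server that sees only the sum of the clients' sign vectors comes within a factor $1+(1+o(1))/(6b^3)$ of the limit for arbitrary protocols.

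## 1 Introduction

In Distributed Mean Estimation (DME), each of $n$ clients describes a vector in $\mathbb R^d$ with $b$ bits per coordinate, and a Parameter Server (PS) estimates their average. Rate-distortion theory shows that, in high dimension, the Normalized Mean Squared Error (NMSE) cannot be smaller than $4^{-b}/n$.

A common approach rotates each vector at random and rounds its coordinates [4]. DRIVE [2] does this with one bit and a scale that removes the bias. Vargaftik et al. [1] extended it to any sign-symmetric level set $Q$, obtaining the algorithm later named EDEN [3]. Its decoder is a linear function of the received levels. Therefore, a lost level can simply be replaced by zero. When the clients share a rotation, linearity also allows their messages to be summed before decoding [5, 6].

This simplicity appears to cost accuracy. With Lloyd-Max levels, the error approaches $\sqrt3\pi/2\approx2.72$ times the limit as $b$ grows [7]. Recent analyses of Hadamard-based quantizers recover guarantees of uniform rotations, including this constant [8, 9]. Entropy encoding lowers the constant to $\pi e/6\approx1.42$, but a single lost bit can then make the message undecodable, as noted in [1]. The authors of [1] leave open how the error depends on the transform and on $Q$.

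Redundant representations also decode linearly. Kashin's representation [10, 11] and noise shaping [12] give errors that decay exponentially in $b$, but not with the optimal constant. Sparse regression codes [13] reach the limit by summing vectors from dictionaries that grow with $d$, so their symbols are table indices rather than scalar levels. We know of no earlier proof that a fixed-length vector of scalar levels, decoded linearly, can approach the limit.

We prove that it can, for every $Q$ and in particular for signs. The client pads its vector with zeros before the rotation and chooses all its levels jointly. We also prove a lower bound for every matrix and every encoder, which matches the remaining excess error including its leading constant. The results are asymptotic in $b$. Encoding can be done in $O(d)$ time for fixed $b$, but with an impractical constant.

Our proofs use several earlier ideas. Related least-squares problems were studied with the non-rigorous replica method [14], and related balancing problems with the second moment method [15]. Taking moments after conditioning on a few matrix-vector products follows Bolthausen [16], and amplifying the result by concentration follows Frieze [17]. Hermite moments play a similar role in constellation design [18] and in the entropic central limit theorem [19].

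## 2 Preliminaries

As in [1], the clients and the PS have shared randomness. The clients also have private randomness.

**Notation:**

- $Q=-Q$ is a fixed set of $K\ge2$ real levels. We write $\xi$ for a uniform element of $Q$ or of $Q^m$, and scale $Q$ so that a uniform level has variance one.
- $\mathrm{He}_j$ is the $j$th probabilists' Hermite polynomial. Let $k$ be the smallest positive integer with $h:=\mathbb E\,\mathrm{He}_k(\xi)\ne0$. Then $k$ is even and $k\ge4$. We set $\kappa_Q=h^2/k!$.
- $\alpha=(\log_2K)/b$, so the budget allows $d/\alpha$ levels per message.
- $\|\cdot\|$ is the Euclidean norm, and entropies are in nats. Unspecified constants depend only on $Q$, and $b$ is sufficiently large.

**Problem formulation:** Client $c$ holds a unit vector $x_c$. The NMSE is the worst-case value of $\mathbb E\|\hat x_{avg}-\frac1n\sum_cx_c\|^2$. Other inputs are handled by also sending the norm, as in [1].

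In a *linear protocol over $Q$*, client $c$ sends a header of $o(d)$ bits and a vector $q_c\in Q^m$, where $m\le d/\alpha$. The PS outputs $\frac1n\sum_cA_cq_c$. The matrix $A_c$ may depend arbitrarily on the shared randomness and on client $c$'s header. The encoders are unrestricted.

**Standard tools:** Let $P$ consist of $d\le m/2$ rows of a uniformly random rotation of $\mathbb R^m$.

- **(F1)** [20] There is an absolute $c_0>0$ such that, with probability tending to one, $P[-1,1]^m$ contains the centered ball of radius $c_0\sqrt m$.
- **(F2)** [21] A function of $P$ that is $L$-Lipschitz in the Frobenius norm deviates from its median by $s$ with probability at most $Ce^{-cms^2/L^2}$.
- **(F3)** [22] A convex $1$-Lipschitz function of $\xi\in Q^m$ is $O(1)$-subgaussian about its mean.
- **(F4)** [22, Chapter 6] Let $\xi^{j\to a}$ denote $\xi$ with its $j$th entry replaced by $a$. If $\sum_j(Y(\xi)-\min_aY(\xi^{j\to a}))^2\le v$ for all $\xi$, then $\Pr[Y>\mathbb EY+s]\le e^{-s^2/(2v)}$.
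- **(F5)** For probability measures $\pi,\pi'$, we have $\mathbb E_{\pi'}Y\le \mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^Y$.

## 3 The Padded Algorithm

Let $m=\lfloor d/\alpha\rfloor$. Let $P$ be the first $d$ rows of a uniform rotation of $\mathbb R^m$, conditioned on the event in (F1). All clients may use the same $P$. The scale is $S=1/(\lambda\sqrt m)$, where $\lambda\approx\sqrt\alpha$ is defined in Section 4.4.

**Algorithm 1** Padded quantization with level set $Q$

| Client $c$ | Parameter Server (PS) |
|---|---|
| 1: Among distributions on $Q^m$ with $\mathbb E[SPq]=x_c$, find one that minimizes $\mathbb E\lVert SPq-x_c\rVert^2$. | 1: Compute $\sum_cq_c$. |
| 2: Draw $q_c$ from it privately and send $q_c$. | 2: Output $\hat x_{avg}=\frac SnP\sum_cq_c$. |

**Clients:** The first step is a linear program. It is feasible because $\lambda\le c_0$ and the convex hull of $Q$ contains $[-1,1]$. We break ties by maximizing entropy.

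**PS:** Computing $SPq$ amounts to applying an inverse rotation, discarding the $m-d$ padding coordinates, and scaling. This is the decoder of [1] in dimension $m$.

## 4 Guarantees

### 4.1 The Optimal Error of Linear Decoding

We prove the following theorem in Section 4.4.

**Theorem 1.** *For all sufficiently large $b$ and all $d\ge d_0(Q,b)$, the estimate $\hat x_c=SPq_c$ satisfies $\mathbb E[\hat x_c\mid P]=x_c$ and*

$$\mathbb E\|\hat x_c-x_c\|^2\le\omega,\qquad\text{where }\ \omega=4^{-b}\left(1+\kappa_Q\alpha^{k-1}+O(\alpha^{k-1/2})\right).$$

Given $P$, the clients' errors are independent and centered. Hence Algorithm 1 has an NMSE of at most $\omega/n$ for every $n$.

The next theorem, proved in Appendix A, shows that no other matrix improves the leading excess term.

**Theorem 2.** *Let $X\sim\mathcal N(0,I_d)$. For all sufficiently large $b$, every $d$, every $m\le d/\alpha$ and every $A\in\mathbb R^{d\times m}$,*

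$$\frac1d\,\mathbb E\min_{q\in Q^m}\|X-Aq\|^2\ge D_b:=4^{-b}\left(1+(\kappa_Q-C\alpha^{1/8})\alpha^{k-1}\right).$$

**Corollary 1.** *As $d\to\infty$, every linear protocol over $Q$ has an NMSE of at least $(D_b-o(1))/n$.*

**Proof.** Take $x_c=X_c/\|X_c\|$ for independent standard Gaussian vectors $X_c$, and condition on the shared randomness. The clients' errors are independent. So the MSE is at least $n^{-2}\sum_c\mathbb E\|x_c-A_cq_c-o_c\|^2$, where $o_c=\mathbb E[x_c-A_cq_c]$.

For each header, the set $\sqrt d\,(A_cQ^m+o_c)$ lies in a linear image of $Q^{m+1}$. By Theorem 2 with budget $b+O(1/d)$, its expected squared distance from $X_c$ is at least $(D_b-o(1))d$. Distances are $1$-Lipschitz. Gaussian concentration therefore shows that the smallest distance over $2^{o(d)}$ headers has expectation at least $\sqrt{D_bd}-o(\sqrt d)$. Finally, $\mathbb E\|\sqrt d\,x_c-X_c\|^2=O(1)$. ∎

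### 4.2 Choosing the Quantization Level Set $Q$

When coordinates are rounded separately, a good level set has a small expected squared distance from a normal variable. Theorems 1 and 2 give a different criterion for joint rounding: the uniform distribution on $Q$ should match as many normal moments as possible. Table 1 lists examples.

| Levels, up to scaling | $k$ | $h$ | Leading relative excess over $4^{-b}$ |
|---|---|---|---|
| $\pm1$ | 4 | $-2$ | $1/(6b^3)$ |
| $0,\pm1$ | 4 | $-3/2$ | $\approx0.37/b^3$ |
| $\pm1,\pm3$ | 4 | $-34/25$ | $\approx0.62/b^3$ |
| $\pm\sqrt z,\pm\sqrt{2z},\pm\sqrt{3z},\pm\sqrt{4-6z}$ | 6 | $\approx-4.75$ | $\approx7.6/b^5$ |

Table 1: The cost of linear decoding. In the last row, $z=(12-\sqrt{94})/25$.

### 4.3 Packet Loss and Running Time

**Lossy networks:** Let $Q=\{\pm1\}$, and suppose that each bit arrives independently with probability $p$. The PS sets missing bits to zero and divides by $p$. The estimate remains unbiased given $P$. Each client's variance increases by $\frac{1-p}pS^2\|P\|_F^2=\frac{1-p}{p}\cdot\frac d{\lambda^2m}$. By Lemma 1 below, for large $d$,

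$$\mathrm{NMSE}\le\frac1n\left(\omega+\frac{1-p}p\big(1+O(b^{-3})\big)\right).$$

If the clients use independent matrices, the same bound holds when an adversary who does not see the randomness chooses which $pm$ bits of each message arrive. Indeed, the law of $(P,q_c)$ is invariant under permuting the $m$ positions. So the received set may be taken uniformly at random, which multiplies the added variance by at most $m/(m-1)$.

**Linear time:** Split the input into blocks of a constant length $d_1$, and encode the direction of each block with Algorithm 1. Round each block's norm without bias to a multiple of $(dd_1)^{-1/2}$. This adds $O(d_1^{-2})$ to the error. The rounded integers have average $O(d_1)$, so they cost $O(\log d_1/d_1)$ bits per coordinate.

For $d_1$ large in terms of $Q$ and $b$, both losses fit in the remainder term of Theorem 1. Each linear program now has constant size, and any optimal solution may be used. Encoding and decoding therefore take $O(d)$ arithmetic operations.

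### 4.4 Bounding the Error of Algorithm 1

We first construct a product distribution on $Q^m$ whose mean is decoded almost exactly to the input. We then show that its typical set contains many vectors whose deviation from the mean lies almost in the kernel of $P$.

Let $G,G'$ be independent standard normal variables. For $y\in\mathbb R$ and $a\in Q$, define

$$L(y,a)=\frac1{\sqrt{1-\alpha}}\exp\frac{2\sqrt\alpha\,ya-\alpha y^2-\alpha a^2}{2(1-\alpha)},\qquad \ell(y)=\ln\mathbb EL(y,\xi),\qquad\pi_y(a)=\frac{L(y,a)}{Ke^{\ell(y)}}.$$

Thus $e^\ell$ is the density of $\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,G$ relative to the normal law, and $\pi_y$ is the posterior of $\xi$. Let $f(y)$ be the mean of $\pi_y$, and set

$$\lambda=\mathbb E[Gf(G)],\quad g(y)=f(y)-\lambda y,\quad\nu=\mathbb Eg(G)^2,\quad\varepsilon_*=-\alpha g(G)-\sqrt{\alpha(1-\alpha)\nu}\,G'.$$

Finally, let $J(t)=\frac\alpha2\ln\frac\alpha t+\frac{1-\alpha}2\ln\frac{1-\alpha}{1-t}$.

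**Lemma 1.** *We have $\lambda=\sqrt\alpha(1+O(\alpha^{k-1}))$. There are distributions $\pi_{y,\varepsilon}$ on $Q$, almost everywhere continuous in $(y,\varepsilon)$, with the following properties.*

1. *The mean of $\pi_{y,\varepsilon}$ is $f(y)+\varepsilon$ on a rectangle and $f(y)$ outside it. The pair $(G,\varepsilon_*)$ falls outside with probability at most $2^{-100b}$.*
2. *Let $H$ and $V$ be the expected entropy and variance of $\pi_{G,\varepsilon_*}$. Then $V=1+O(\alpha)$, and some $t=O(4^{-b})$ satisfies*

$$J(t)\le H-\alpha^{k+2},\qquad \frac{tV}{\lambda^2}=4^{-b}\left(1+\kappa_Q\alpha^{k-1}+O(\alpha^{k-1/2})\right).$$

**Proof.** Since $Q$ is bounded, every partial derivative of $\ell$ in $(\sqrt\alpha,y)$ is bounded by a polynomial in $|y|$, uniformly for $\alpha\le1/4$. Mehler's formula gives $L(y,a)=\sum_j\alpha^{j/2}\mathrm{He}_j(y)\mathrm{He}_j(a)/j!$. By Taylor's theorem, with polynomial factors in $|y|$ omitted from the remainders,

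$$\ell=\frac{h}{k!}\alpha^{k/2}\mathrm{He}_k+O(\alpha^{(k+1)/2}),\qquad\ell'=O(\alpha^{k/2}).$$

We have $\mathbb Ee^{\ell(G)}=1$ and $\mathbb E[(G^2-1)e^{\ell(G)}]=0$. Using $|e^\ell-1-\ell-\ell^2/2|\le|\ell|^3(1+e^\ell)$, we obtain

$$-\mathbb E\ell(G)=\tfrac12\kappa_Q\alpha^k+O(\alpha^{k+1/2}),\qquad\mathbb E[G\ell'(G)]=\mathbb E[(G^2-1)\ell(G)]=O(\alpha^k).$$

Differentiating $\ell$ gives $f(y)=\sqrt\alpha\,y+(1-\alpha)\ell'(y)/\sqrt\alpha$. Hence $\lambda=\sqrt\alpha(1+u)$ with $u=O(\alpha^{k-1})$, and $\nu=O(\alpha^{k-1})$. Every fixed $L^p$ norm of $\varepsilon_*$ is $O(\alpha^{k/2})$.

Write $\mathbb E\sum_aa^2\pi_G(a)=1+v$. Inserting the weight $e^{\ell(G)}$ makes this expectation one, so $v=O(\alpha^{k/2})$. The definition of $\pi_y$ gives

$$\mathbb E\,\mathrm{KL}(\pi_G\|\mathrm{Unif})=-\tfrac12\ln(1-\alpha)+\frac{\alpha(2u-v)}{2(1-\alpha)}-\mathbb E\ell(G).\tag{1}$$

We now shift the mean. Let $\varphi_y$ be the function of least norm in $L^2(\pi_y)$ that is orthogonal to $1$ and $a^2$ and has inner product one with $a$. It exists because $a$ is not a function of $a^2$. Under the uniform distribution, this function would be $a$ itself.

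For $|y|\le C_1/\sqrt\alpha$, the masses of $\pi_y$ are bounded below and differ from $1/K$ by $O(\sqrt\alpha(1+|y|))$. On this range, therefore, $|\varphi_y|\le C_2$ and $\mathbb E_{\pi_y}\varphi_y^2=1+O(\sqrt\alpha(1+|y|))$.

Set $\pi_{y,\varepsilon}=(1+\varepsilon\varphi_y)\pi_y$ when $|y|\le C_1/\sqrt\alpha$ and $|\varepsilon|\le1/(2C_2)$. Otherwise, set $\pi_{y,\varepsilon}=\pi_y$. On this range of $y$ we have $\alpha g(y)=O(\alpha)$, and the $G'$ term of $\varepsilon_*$ has variance $O(\alpha^k)$. Part 1 follows for a large enough $C_1$.

Since $\ln\pi_y(a)$ is quadratic in $a$, on the rectangle the divergence from the uniform distribution increases by

$$\frac{\sqrt\alpha\,y\varepsilon}{1-\alpha}+\frac{\varepsilon^2}2\mathbb E_{\pi_y}\varphi_y^2+O(|\varepsilon|^3).$$

The second moment does not change. Also, $\mathbb E[G\varepsilon_*]=0$, $\mathbb E\varepsilon_*^2=\alpha\nu$ and $\mathbb E(f(G)+\varepsilon_*)^2=\lambda^2+(1-\alpha)\nu$. Thus

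$$\ln K-H=\mathbb E\,\mathrm{KL}(\pi_G\|\mathrm{Unif})+\tfrac12\alpha\nu+O(\alpha^{k+1/2}),\qquad V=1+v-\lambda^2-(1-\alpha)\nu+O(2^{-b}).\tag{2}$$

Define $t$ by $\ln(t/\alpha)=\frac{1-\alpha}\alpha\ln(1-\alpha)-\frac{2H}\alpha+\alpha^k$. Since $K^{2/\alpha}=4^b$, we have $t=O(4^{-b})$ and $J(t)=H-\alpha^{k+1}/2+O(t)$. Substituting (1) and (2),

$$\ln\frac{4^btV}{\lambda^2}=-2\ln(1+u)+\ln\Big(1+\frac{v-2\alpha u}{1-\alpha}-\nu\Big)+\frac{2u-v}{1-\alpha}+\nu+\kappa_Q\alpha^{k-1}+O(\alpha^{k-1/2}).$$

The terms that are linear in $u,v,\nu$ cancel, and the quadratic terms are $O(\alpha^k)$. ∎

From now on, $b$ is fixed and $m\to\infty$.

**Lemma 2.** *Let $H,V,t$ be as in Lemma 1. Let $\pi$ be a product distribution on $Q^m$ with mean $\mu$, whose average coordinate entropy and variance tend to $H$ and $V$. Let $E$ be a three-dimensional subspace, and let $\Pi'$ project onto a uniformly random subspace of $E^\perp$ of dimension $r=\alpha m+O(1)$. Fix $\eta>0$.*

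*With probability at least $e^{-o(m)}$, there is a distribution on $Q^m$ under which $v=q-\mu$ and its projection $v_E$ onto $E$ satisfy*

$$\|v_E\|^2=o(m),\qquad\|\Pi'v\|^2\le(tV+o(1))m,\qquad\|\mathbb E\,\Pi'v\|^2\le(\eta+o(1))m.$$

**Proof.** By Chebyshev's inequality, there is a set $\mathcal T$ with $\pi(\mathcal T)\to1$ on which

$$\pi(q)\le e^{-(H-o(1))m},\qquad\|v\|^2=(V+o(1))m,\qquad\|v_E\|^2=o(m).$$

For $q\in\mathcal T$, let $u$ be the unit vector in the direction of $v-v_E$. Call $q$ *good* if $\|\Pi'u\|^2\in[t-1/m,t]$. By the Beta density, this has the same probability $p=e^{-(J(t)+o(1))m}$ for every $q$.

Let $Z$ be the $\pi$-mass of the good vectors. For a pair $q,q'$, let $\gamma=\langle u,u'\rangle$, and let $\zeta$ be the cosine of the angle between $\Pi'u$ and $\Pi'u'$. Let $Z_\eta$ be the $\pi\otimes\pi$-mass of good pairs with $|\zeta|\ge\eta$, so that $Z_0=Z^2$.

By Hoeffding's inequality, pairs in $\mathcal T$ with $|\gamma|\ge s$ have mass at most $e^{-(c_1s^2-o(1))m}$, where $c_1>0$ depends only on $Q$. Set $\delta=e^{-c_1/(2\alpha)}$.

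*Pairs with $\gamma^2\le1-\delta$.* In a random orthonormal basis of the subspace, the two projections form an $r\times2$ matrix $W$. Let $\Gamma$ be the Gram matrix of $u,u'$, and let $N=m-3$. By the density formula for a corner of a uniform rotation [21], the density of $W$ on its support is

$$C_NC_{N-1}(1-\gamma^2)^{-r/2}\det(I-\Gamma^{-1}W^TW)^{(N-r-3)/2},$$

where $C_N(1-\|w\|^2)^{(N-r-2)/2}$ is the density of one column and $C_{N-1}/C_N=e^{o(m)}$.

For a good pair, $\operatorname{tr}(\Gamma^{-1}W^TW)\ge2t(1-|\gamma\zeta|)-O(1/m)$. By the AM-GM inequality, the determinant is at most $(1-t+t|\gamma\zeta|+O(1/m))^2$. So the joint density exceeds the product of the marginal densities by a factor of at most

$$\exp\left(m\left[-\tfrac\alpha2\ln(1-\gamma^2)+t\gamma^2+t\zeta^2+o(1)\right]\right).$$

By convexity and the choice of $\delta$, the first two terms in the bracket sum to at most $c_1\gamma^2$. Under the product of the marginals, $\zeta$ is independent of the column norms and has density at most $e^{-\alpha m\zeta^2/2+o(m)}$. Since $t\le\alpha/4$, the Hoeffding bound shows that these pairs contribute at most $p^2e^{-\alpha\eta^2m/4+o(m)}$ to $\mathbb EZ_\eta$.

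*Pairs with $\gamma^2>1-\delta$.* Here $v'$ is within distance $O(\sqrt{\delta m})$ of $v$ or $-v$. For a fixed $q$, the possible $q'$ therefore lie in two Hamming balls of radius $O(\delta m)$. These contain at most $e^{\sqrt\delta m}$ points. The contribution is at most

$$p\,e^{-(H-\sqrt\delta-o(1))m}\le p^2e^{-\alpha^{k+2}m/2}.$$

We conclude that $\mathbb EZ=(1-o(1))p$, that $\mathbb EZ^2\le p^2e^{o(m)}$, and that $\mathbb EZ_\eta\le p^2e^{-\Omega(m)}$. By the Paley-Zygmund and Markov inequalities, with probability at least $e^{-o(m)}$ we have both $Z\ge p/2$ and $Z_\eta=o(Z^2)$.

On this event, condition $\pi$ on the good vectors. The first two claims hold by construction. For the third, take two independent samples:

$$\|\mathbb E\,\Pi'v\|^2=\mathbb E\langle\Pi'v,\Pi'v'\rangle\le(tV+o(1))\,m\,(\eta+Z_\eta/Z^2).\qquad∎$$

**Proof of Theorem 1.** Unbiasedness is a constraint of the linear program, so it suffices to exhibit a feasible distribution with small error. Fix a unit vector $x$ and set $z=\lambda\sqrt m\,x$. For now, do not condition on (F1). Define

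$$\Phi(P)=\frac1{\sqrt m}\min_\pi\left[\big(\mathbb E_\pi\|Pq-z\|^2\big)^{1/2}+8^b\,\|\mathbb E_\pi Pq-z\|\right].$$

Let $\Pi=P^TP$ and $y=\sqrt m\,P^Tx$. The vector $y$ is uniform on the sphere of radius $\sqrt m$. Apply $f$ to each coordinate, and let $w$ be the component of $f(y)$ orthogonal to $y$. Then $\|w\|^2/m\to\nu$, which is positive because $f$ is bounded and $\lambda>0$.

Given $y$, the restriction of $\Pi$ to $y^\perp$ is a uniform projection of rank $d-1$. Hence

$$\Pi w=\alpha_mw+\sqrt{\alpha_m(1-\alpha_m)}\,\|w\|\,e,$$

where $\alpha_m\to\alpha$ in probability and $e$ is a uniform unit vector orthogonal to $y$ and $w$. Set $\varepsilon=-\Pi w$. By the law of large numbers, the empirical distribution of the pairs $(y_i,\varepsilon_i)$ converges in probability, together with its second moments, to the law of $(G,\varepsilon_*)$.

Let $\pi=\bigotimes_i\pi_{y_i,\varepsilon_i}$, with mean $\mu$. Its average entropy and variance tend to $H$ and $V$. Moreover,

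$$P(f(y)+\varepsilon)=P(f(y)-w)=(\lambda+o(1))\sqrt m\,x.$$

Part 1 of Lemma 1 and the Cauchy-Schwarz inequality now give $\|P\mu-z\|\le2^{-20b}\sqrt m$ with probability tending to one.

Condition on $y$ and $\Pi w$. This fixes $\pi$ and the $\Pi$-invariant subspace $E=\operatorname{span}(y,w,\Pi w)$. The restriction of $\Pi$ to $E^\perp$ is a uniform projection of rank $d-2$. Lemma 2 with $\eta=2^{-40b}$ therefore gives

$$\Pr\left[\Phi(P)\le\sqrt{tV}+2^{-16b}\right]\ge e^{-o(m)}.$$

The function $\Phi$ is $O(8^b)$-Lipschitz. By (F2), it follows that $\Phi(P)\le\sqrt{tV}+2^{-15b}$ with probability tending to one. This remains true after conditioning on (F1).

It remains to remove the bias. On this event, the distribution attaining $\Phi(P)$ has a bias $e'=\mathbb E Pq-z$ of norm at most $8^{-b}\sqrt m$. Let $\theta=2\cdot8^{-b}/c_0$. The point $z-(1-\theta)e'/\theta$ has norm at most $c_0\sqrt m$, so it is the mean of $Pq$ under some distribution on $Q^m$. Mixing in this distribution with weight $\theta$ makes the mean exactly $z$. The resulting squared error of $SPq$ is at most

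$$\frac{\Phi(P)^2+O(\theta)}{\lambda^2}\le\frac{tV}{\lambda^2}+O(b\,8^{-b}).$$

On the remaining event, whose probability tends to zero, every feasible distribution has error $O(b)$. Lemma 1 completes the proof. ∎

## 5 Conclusions and Future Work

We showed that linear decoding of scalar levels costs a vanishing fraction of the optimal DME error as the budget grows. We determined that fraction to leading order for every sign-symmetric level set. The constant-factor loss of existing rotation-based algorithms is thus not inherent to their decoder.

Two questions remain. First, our theorems do not certify any particular small budget. At $b=1$, we do not know whether any linear decoder, with any encoder, improves on DRIVE. Second, our linear-time encoder solves very large linear programs on its blocks. An encoder with the same error and a running time polynomial in both $d$ and $b$ would be needed for practical use.

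## A Lower bound proof

**Theorem 2.** *Let $X\sim\mathcal N(0,I_d)$. For all sufficiently large $b$, every $d$, every $m\le d/\alpha$ and every $A\in\mathbb R^{d\times m}$, we have $\mathbb E\min_{q\in Q^m}\|X-Aq\|^2\ge D_bd$.*

**Proof.** Let $q$ be the minimizer, and let $D=\mathbb E\|X-Aq\|^2/d$. Assume $D\le4^{-b}(1+\kappa_Q\alpha^{k-1})$, as otherwise we are done. Replacing $A$ by a direct sum of copies, we may also assume $d\ge\alpha^{-2k}$.

Let $\Delta$ be the divergence of the law of $q$ from that of the uniform $\xi\in Q^m$. By the Gaussian rate-distortion bound, the entropy of $q$ is at least $\frac d2\ln(1/D)$. Hence

$$\Delta\le\tfrac d2\ln(4^bD)=O(\alpha^{k-1}d).\tag{3}$$

We bound $\Delta$ from below using a statistic that distinguishes $A\xi$ from the nearly Gaussian vector $Aq$.

**Reducing to orthonormal rows:** Let $\tau=\alpha^{5/4}$. By (F3) and (F5), the expectations of a convex $1$-Lipschitz function at $q$ and at $\xi$ differ by $O(\sqrt\Delta)$.

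Suppose $AA^T$ has $p$ eigenvalues below $1-\tau$, and project onto their eigenspaces. The expected norm of the projection of $A\xi$ is at most $\sqrt{p(1-\tau)}$. For $Aq$, it is at least $\sqrt p-1-\sqrt{Dd}$.

Similarly, suppose there are $p$ eigenvalues above $1+\tau$. Project onto their eigenspaces and apply $(AA^T)^{-1/2}$. The expected norm is at least $\sqrt p-O(1)$ for $\xi$, and at most $\sqrt{p/(1+\tau)}+\sqrt{Dd}$ for $q$.

In both cases, $p=O((\Delta+Dd+1)/\tau^2)=O(\sqrt\alpha\,d)$. Now project onto the remaining eigenspaces and apply $(AA^T)^{-1/2}$. We obtain a $d'\times m$ matrix $B$ and a centered Gaussian vector $X'$ with

$$BB^T=I,\quad d'=(1-O(\sqrt\alpha))d,\quad\|\operatorname{Cov}X'-I\|_{op}\le2\tau,\quad\mathbb E\|X'-Bq\|^2\le2Dd.\tag{4}$$

**The statistic:** Write the columns of $B$ as $a_j=\sqrt{\rho_j}\,u_j$, where the $u_j$ are unit vectors. Then $\rho_j\le1$ and $\sum_j\rho_j=d'$. Set

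$$\beta=(2\alpha)^{k/2-1},\quad w_i=\min(\rho_i^{k/2},\beta\rho_i),\quad c_{ij}=\langle u_i,a_j\rangle,\quad\Theta=\sum_{i,j}w_ic_{ij}^k.$$

Since $BB^T=I$,

$$\sum_jc_{ij}^2=1,\qquad\sum_iw_iu_iu_i^T\preceq\beta I,\qquad\sum_iw_ic_{ij}^2\le\beta\rho_j,\qquad\sum_iw_i\le\beta d.\tag{5}$$

Let $\bar\rho=\alpha d'/d$. Each diagonal term satisfies $w_ic_{ii}^k\ge k\bar\rho^{k-1}\rho_i-(k-1)\bar\rho^k$. For $\rho_i\le2\alpha$, this is the convexity of $\rho^k$. For larger $\rho_i$, it follows from $2^{k-1}\ge k$. Summing and using $m\bar\rho\le d'$,

$$\Theta\ge\bar\rho^{k-1}d'=(1-O(\sqrt\alpha))\alpha^{k-1}d.\tag{6}$$

Let $\psi$ be $\mathrm{He}_k$ times a smooth cutoff that equals one for $|y|\le\ln(1/\alpha)$ and zero for $|y|\ge2\ln(1/\alpha)$. Its first four derivatives are bounded by $M=O(\ln^k(1/\alpha))$. With $y_i=\sum_jc_{ij}\xi_j$, define

$$F(\xi)=\sum_iw_i\psi(y_i),\qquad F_0(\xi)=\sum_iw_i\mathrm{He}_k(y_i).$$

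Each $y_i$ is $O(1)$-subgaussian. So, in expectation, the cutoff causes errors that are $O(\alpha^rd)$ for every $r$. We call such errors negligible.

Let $T=\sum_iw_iu_i^{\otimes k}$. Since $w_j\le\rho_j^{k/2}$, we have $\|T\|^2\le\Theta$. The Hermite addition formula expands $F_0$ over tuples $(j_1,\dots,j_k)$. The term of a tuple is $T(a_{j_1},\dots,a_{j_k})\prod_j\mathrm{He}_{n_j}(\xi_j)$, where $n_j$ is the multiplicity of $j$. Only constant tuples have a nonzero mean. Hence $\mathbb EF(\xi)=h\Theta$, up to a negligible error.

On the other hand, $\mathbb E\,\mathrm{He}_k(\sigma G)=O(|\sigma^2-1|^{k/2})$. By (4), (5) and the Cauchy-Schwarz inequality,

$$|\mathbb EF(q)|=O(\beta d\tau^{k/2}+M\beta d\sqrt D)=O(\alpha^{1/8}\Theta).\tag{7}$$

We will show that, for $|\theta|\le|h|/k!$,

$$\Lambda(\theta):=\ln\mathbb Ee^{\theta(F(\xi)-\mathbb EF(\xi))}\le\tfrac12\theta^2k!\,\Theta\,(1+O(\alpha^{1/8})).\tag{8}$$

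Then (F5) with $\theta=-h/k!$ gives $\Delta\ge(\kappa_Q/2-O(\alpha^{1/8}))\Theta$. Together with (3) and (6), this proves the theorem. It remains to prove (8).

**The multilinear part dominates:** Write $F_0=h\Theta+F_1+F_2$, where $F_1$ collects the tuples with distinct indices. Then $\mathbb EF_1^2\le k!\|T\|^2\le k!\,\Theta$. Centered terms with different index sets are orthogonal, and each index set arises from $O(1)$ tuples. Thus $\mathbb EF_2^2\le C\sum_j\|T(a_j,a_j,\cdot)\|^2$.

The Gram matrix of the vectors $\sqrt{w_i}\,u_i^{\otimes(k-1)}$ is the entrywise product of a correlation matrix and a positive semidefinite matrix of norm at most $\beta$. Its norm is therefore at most $\beta$, and

$$\|T(a_j,\cdot)\|^2\le\beta\sum_iw_ic_{ij}^2\le\beta^2\rho_j.\tag{9}$$

Let $\epsilon=\alpha^{1/4}$. Columns with $\rho_j\le\epsilon$ contribute at most $\epsilon\|T\|^2$ to $\sum_j\|T(a_j,a_j,\cdot)\|^2$. The other columns satisfy $\beta\epsilon^{k/2}\sum\rho_j\le\Theta$. By (9), they contribute at most $\beta\epsilon^{-k/2}\Theta$. Hence

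$$\mathbb EF_2^2=O(\alpha^{1/4}\Theta).\tag{10}$$

**Gradients:** Let $\mathbb E_j$ average over $\xi_j$. Let $\nabla_jF(\xi)\in L^2(Q)$ be the function $a\mapsto F(\xi^{j\to a})-\mathbb E_jF$, and let $\nabla F=(\nabla_jF)_j$.

By (5) and the Cauchy-Schwarz inequality, the matrices $(\sqrt{w_i}\,c_{ij})$ and $(\sqrt{w_i}\,c_{ij}^2)$ have operator norm at most $\sqrt\beta$. A first-order Taylor expansion therefore gives

$$\|\nabla F\|^2\le C\beta\sum_iw_i\sup_{|s-y_i|\le C}\big(\psi'(s)^2+\psi''(s)^2\big)\le CM^2\beta^2d.\tag{11}$$

The first inequality, applied to $\psi-\mathrm{He}_k$, shows that $\mathbb E\|\nabla(F-F_0)\|^2$ is negligible.

Next, the mixed difference of $\psi$ at $y$ with increments $s,s'$ equals

$$ss'\psi''(y)+s'e_y(s)+s\,e_y(s')+O(Ms^2s'^2),$$

where $e_y(s)=\psi'(y+s)-\psi'(y)-s\psi''(y)=O(Ms^2)$. Fix $\xi,\xi'\in Q^m$ and $a\in Q$. Take $y=y_i$, $s=c_{ij}(a-\xi_j)$ and $s'=c_{il}(\xi'_l-\xi_l)$, and sum over $i$ with weights $w_i$. By the same two matrix bounds, each term gives a matrix in $(j,l)$ of norm $O(M\beta)$. Zeroing the diagonal at most doubles the norm. Consequently, the operator with columns $\nabla F(\xi)-\nabla F(\xi^{l\to\xi'_l})$ has norm $O(M\beta)$.

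Let $\tilde F$ be obtained from the Efron-Stein decomposition of $F-\mathbb EF$ by dividing each component by its degree [23]. Then $\nabla\tilde F=\int_0^1N_r\nabla F\,dr$, where $N_r$ averages over resampling each coordinate with probability $1-r$. So (11) and the bound on differences also hold for $\tilde F$, up to a factor of two.

**The exponential moment:** Let $\mathbb E^\theta$ denote expectation under the uniform measure tilted by $e^{\theta F}$. Since $\sum_j(I-\mathbb E_j)\tilde F=F-\mathbb EF$,

$$\mathbb E[(F-\mathbb EF)e^{\theta F}]=\sum_j\mathbb E\operatorname{Cov}_j(\tilde F,e^{\theta F}).$$

Let $s=|\theta|\,\|\nabla_jF\|$. As a function of $\xi_j$, the ratio $e^{\theta F}/\mathbb E_je^{\theta F}$ has standard deviation at most $\min(s+Cs^2,\sqrt K)$. This is at most $(1+C\epsilon)s+C(s-|\theta|\epsilon)_+$. By the Cauchy-Schwarz inequality,

$$|\Lambda'(\theta)|\le|\theta|\,\mathbb E^\theta[Y_1Y_2],\tag{12}$$

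where

$$Y_1=\|\nabla\tilde F\|,\qquad Y_2=(1+C\epsilon)\|\nabla F\|+C\Big(\sum_j(\|\nabla_jF\|-\epsilon)_+^2\Big)^{1/2}.$$

We first bound these under the uniform measure. By (9), $\mathbb E\|\nabla_jF_1\|^2=O(\beta^2)$. Hypercontractivity for multilinear polynomials [23] gives $\mathbb E\|\nabla_jF_1\|^4\le C(\mathbb E\|\nabla_jF_1\|^2)^2$. Hence

$$\sum_j\mathbb E(\|\nabla_jF_1\|-\epsilon)_+^2=O(\epsilon^{-2}\beta^2\Theta).$$

Since $F_1$ is homogeneous of degree $k$ and $F_2$ has degree at most $k$, (10) and the triangle inequality yield

$$\mathbb EY_1\le\sqrt{k!\,\Theta/k}+O(\alpha^{1/8}\sqrt\Theta),\qquad\mathbb EY_2\le\sqrt{k\cdot k!\,\Theta}+O(\alpha^{1/8}\sqrt\Theta).$$

Finally, we pass to the tilted measure. By (11) and (12), its divergence from the uniform measure is at most $\theta\Lambda'(\theta)=O(M^2\beta^2d)$. Each $Y_i$ is a convex $O(1)$-Lipschitz function of $\nabla\tilde F$ or $\nabla F$. Pairing a subgradient with the difference operator above verifies (F4) with $v=O(M^2\beta^2)$. Applying (F5) to a small multiple of $(Y_i-\mathbb EY_i)_+^2/v$, and using (6),

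$$\mathbb E^\theta(Y_i-\mathbb EY_i)_+^2=O(M^4\beta^4d)=O(M^4\alpha^{k-3}\Theta)=O(\sqrt\alpha\,\Theta).$$

Therefore $\mathbb E^\theta[Y_1Y_2]\le k!\,\Theta\,(1+O(\alpha^{1/8}))$. Integrating (12) proves (8). ∎
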